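\documentclass[runningheads,11pt]{llncs}

\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\vI}{\mathbf I}
\newcommand{\vD}{\mathbf D}
\newcommand{\vY}{\mathbf Y}
\newcommand{\vN}{\mathbf N}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Regret Proof for Online Pricing and Allocation \\ via Price Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Regret Proof for Online Pricing and Allocation}
\institute{}
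\maketitle

\begin{abstract}
We revisit OCSAA, the policy of Xu, Wang, Wang, and Jiang for a seller who learns linear demand while setting inventories and a single price, and who fills orders through a transportation LP. We give a short, self-contained proof of its high-probability $\widetilde O(\sqrt T)$ regret bound. The main observation is that the squared exploration radius is at most the relative growth of a scalar potential built from the squared differences between posted prices. The radii are therefore controlled by one telescoping product. The LP is handled by one dual formula, and the slope estimates by one Gaussian integral. The policy and its tuning are unchanged, each term of our finite-time bound is at most the corresponding original term, and demand need not be non-negative.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A seller who always posts the same price cannot learn how demand responds to it. Varying the price has a cost, however, and the cost is hard to read off when orders are served from several warehouses. A new price changes the orders that arrive, the stock worth holding, and the shipments worth making.

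Xu, Wang, Wang, and Jiang~\cite{xu2025} model this situation with $m$ supply nodes and $n$ demand classes. In every period the seller stocks the nodes, posts one price, sees the entire demand vector, and ships optimally. Mean demand is an unknown linear function of price, and the noise law is also unknown. The expected loss is in general neither convex nor smooth.

Their policy, \emph{Optimistic Counterfactual SAA} (OCSAA), moves past demand observations to a candidate price along the estimated slopes. It minimizes the resulting sample-average approximation (SAA) of the loss, less an exploration bonus. Their main theorem bounds its regret by $\widetilde O(\sqrt T)$ with high probability. The proof follows the matrix analysis of linear bandits. It establishes a self-normalized inequality for a vector martingale and treats the ridge bias separately. It then splits the bonus in two, bounding one part by a trace identity and the other by an elliptical potential.

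Much of this can be avoided, because the policy uses only slopes and differences of prices. Consider the \emph{price dispersion}
\[
    P_t:=\sum_{1\le r<s\le t}(p_r-p_s)^2 .
\]
With ridge parameter $\lambda$, the squared radius paid in round $t+1$ is at most $(P_{t+1}-P_t)/(\lambda t+P_t)$. A large bonus therefore forces a proportionally large increase in dispersion. Prices lie in a bounded interval, so $P_T=O(T^2)$ and the squared radii sum to $O(\log T)$.

\paragraph{Main results.}
\begin{enumerate}
    \item \textbf{A short proof of the regret theorem.} We derive the guarantee from four brief lemmas. The only outside results are LP duality and the inequalities of Hoeffding and Ville. Neither the regression error nor the bonus is split into parts.
    \item \textbf{The full finite-time statement.} The proof covers every $\lambda>0$, every compact inventory set, and all horizons at once. Our bound implies the explicit bound of~\cite{xu2025} term by term, under two of its three assumptions.
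    \item \textbf{A matching lower bound with a fixed slope.} As a separate complement, we simplify the hard instances of~\cite{xu2025}. Their slopes tend to zero with $T$, whereas ours equal $1/2$.
\end{enumerate}

Section~\ref{sec:related} identifies the earlier ideas that we use. Sections~\ref{sec:setup} and~\ref{sec:algorithm} recall the model and the policy. Section~\ref{sec:regret} states the theorem, its ingredients, and the lower bound, and Section~\ref{sec:discussion} discusses scope. All proofs are given in full in Appendix~\ref{app:proofs}.

\section{Related Work}
\label{sec:related}
The model, the policy, and the regret theorem are due to Xu et al.~\cite{xu2025}, and theirs is the only earlier proof that we know. We keep their comparison with a true-slope sample average and the usual optimism inequality. Table~\ref{tab:comparison} lists what changes.

\paragraph{Dynamic pricing and price dispersion.}
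The empirical variance of past prices, which is $P_t/t^2$, is an established measure of information about a linear demand curve. Den Boer and Zwart~\cite{denboer2014} and Keskin and Zeevi~\cite{keskin2014} design policies that keep it from decaying too quickly. Here no lower bound on dispersion is enforced. We use its trivial upper bound as a budget for the bonuses. Bounding relative increments by a logarithm is a standard device, which also underlies the elliptical potential lemma~\cite{dani2008,abbasi2011}. Our observation is that the OCSAA radius is controlled by such an increment directly.

\paragraph{Confidence sequences for regression.}
The method of mixtures is classical~\cite{robbins1970}. Abbasi-Yadkori, P\'al, and Szepesv\'ari~\cite{abbasi2011} apply it to the noise martingale and then add the ridge bias, and~\cite{xu2025} takes the same route. Flynn et al.~\cite{flynn2023} and Kirschner et al.~\cite{kirschner2025} mix the squared loss or the likelihood itself, which treats noise and bias together. The supermartingale in our Lemma~\ref{lem:slope} is, up to a constant factor, the Gaussian prior--posterior ratio of~\cite{kirschner2025}, a construction they attribute to Waudby-Smith and Ramdas~\cite{waudby2020}. This step is not new, and we prove it in full.

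\paragraph{Stochastic programming and inventory.}
Reading LP sensitivity from dual prices~\cite{bertsimas1997} and proving uniform SAA bounds by covering~\cite{shapiro2021} are textbook methods. Square-root lower bounds from nearby discrete demand laws are known for the newsvendor problem~\cite{besbes2013}. Our lower bound uses this idea and the diagonal embedding of~\cite{xu2025}. It differs in the demand curve, which we choose so that the highest price is always optimal.

\begin{table}[t]
\centering
\caption{The two proofs of the OCSAA regret theorem.}
\label{tab:comparison}
\small
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.15}
\begin{tabularx}{\linewidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
Step & Xu et al.~\cite{xu2025} & This paper \\
\midrule
LP regularity & Flow removal for rows and columns, and a separate price comparison & One dual formula \\
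Sampling error & Hoeffding's inequality on a grid in an enclosing box & The same method, using feasible points only \\
Slope error & Self-normalized vector bound, bias bound, and dual-norm estimate & One integral of the ridge objective, as in~\cite{flynn2023,kirschner2025} \\
Sum of radii & Minkowski split, trace identity, and rank-one determinant updates & One scalar telescoping product \\
\bottomrule
\end{tabularx}
\end{table}

\section{Problem Setup}
\label{sec:setup}
We recall the model of~\cite{xu2025}. Positive parts $y^+=\max\{y,0\}$ act coordinatewise on vectors, and $\|y\|_V^2:=y^\top Vy$.

\subsection{Model and regret criterion}
An action is a pair $x=(\vI,p)\in\cX:=\cI\times\cP$. The inventory set $\cI\subseteq\prod_{i=1}^m[0,\overline I_i]$ is non-empty and compact, and $\cP=[\underline p,\overline p]$ with $0\le\underline p<\overline p$. Stocking a unit at node $i$ costs $\gamma_i\ge0$, and shipping it to class $j$ costs $C_{ij}\ge0$. The loss under demand $\vD\in\R^n$ is $\ell(x,\vD):=\sum_i\gamma_iI_i+G(\vI,p,\vD)$, where
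\[
    G(\vI,p,\vD):=\min_{X\in\R_+^{m\times n}}\Bigl\{\sum_{i,j}(C_{ij}-p)X_{ij}\ :\
    \sum_jX_{ij}\le I_i\ \ \forall i,\quad \sum_iX_{ij}\le D_j^+\ \ \forall j\Bigr\}.
\]
After playing $x_t=(\vI_t,p_t)$, the seller sees $\vY_t=\va^\star-\vb^\star p_t+\vN_t$, where $\va^\star$ and $\vb^\star$ are unknown. The population loss and the regret are
\[
    Q(x):=\E\,\ell(x,\va^\star-\vb^\star p+\vN_1),
    \qquad
    R_T:=\sum_{t=1}^T\bigl(Q(x_t)-Q(x^\star)\bigr),
\]
where $x^\star=(\vI^\star,p^\star)$ minimizes $Q$ over $\cX$. We use the constants
\[
    \overline I_\Sigma:=\sum_i\overline I_i,\quad
    \Delta_p:=\overline p-\underline p,\quad
    L_0:=\max_{i,j}\max_{p\in\cP}|C_{ij}-p|,\quad
    B_Q:=\sum_i(\gamma_i+L_0)\overline I_i .
\]

\subsection{Assumptions}
Let $\cF_t$ denote the history of actions and observations up to round $t$.

\begin{assumption}[Noise and adaptivity]
\label{ass:noise}
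The action $x_t$ is $\cF_{t-1}$-measurable and $\vN_t$ is independent of $\cF_{t-1}$. The vectors $\vN_t$ are i.i.d.\ and centered, and $|N_{t,j}|\le\sigma$ for a known $\sigma$.
\end{assumption}

\begin{assumption}[Parameter envelope]
\label{ass:envelope}
Each $\theta_j^\star:=(a_j^\star,b_j^\star)^\top$ satisfies $\|\theta_j^\star\|_2\le S$ and $0<b_j^\star\le\overline b_j$, with $S$ and $\overline b_j$ known. We put $B_b:=\sum_j\overline b_j$.
\end{assumption}

The third assumption of~\cite{xu2025}, that true demand is non-negative, will not be used.

\section{Algorithm: OCSAA}
\label{sec:algorithm}
We first recall the policy, with parameters $\lambda>0$ and $\delta\in(0,1)$, and then rewrite its radius in scalar form.

\paragraph{Ridge estimates.}
Let $\phi(p):=(1,-p)^\top$. For $t\ge0$ and each class $j$, put
\[
    V_t:=\lambda\,\mathrm{Id}+\sum_{s=1}^t\phi(p_s)\phi(p_s)^\top,
    \qquad
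    \widehat\theta_{t,j}:=V_t^{-1}\sum_{s=1}^t\phi(p_s)Y_{s,j}.
\]
The slope estimate $\widehat b_{t,j}$ is the second coordinate of $\widehat\theta_{t,j}$, projected onto $[0,\overline b_j]$.

\paragraph{Counterfactual plug-in SAA.}
For $t\ge1$, define
\[
    \widehat Q_t(x):=\frac1t\sum_{s=1}^t\ell\bigl(x,\vY_s+\widehat\vb_t(p_s-p)\bigr),
    \qquad
    \widetilde Q_t(x):=\frac1t\sum_{s=1}^t\ell\bigl(x,\va^\star-\vb^\star p+\vN_s\bigr).
\]
The policy computes $\widehat Q_t$, while $\widetilde Q_t$ appears only in the analysis. Their $s$th demand arguments differ by $(\widehat\vb_t-\vb^\star)(p_s-p)$.

\paragraph{Lower-confidence rule.}
The bonus is $r_t(p):=L_0n\beta_t\Gamma_t(p)$, where
\[
    \beta_t:=\sigma\sqrt{2\log\frac{2n\sqrt{\det V_t}}{\delta\lambda}}+\sqrt\lambda S,
    \qquad
    \Gamma_t(p):=\Bigl[\frac1t\sum_{s=1}^t\|\phi(p)-\phi(p_s)\|_{V_t^{-1}}^2\Bigr]^{1/2}.
\]
OCSAA starts from any $x_1\in\cX$ and then plays
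\begin{equation}
    x_{t+1}\in\argmin_{x=(\vI,p)\in\cX}\bigl\{\widehat Q_t(x)-r_t(p)\bigr\}.
    \label{eq:rule}
\end{equation}
The bonus in~\cite{xu2025} also contains a term that does not depend on $x$. Omitting it leaves the policy unchanged.

\paragraph{Scalar form of the radius.}
Define
\begin{equation}
    w_t:=\min_{c\in\R}\|(c,1)^\top\|_{V_t}^2
    =\min_{c\in\R}\Bigl\{\lambda(1+c^2)+\sum_{s=1}^t(c-p_s)^2\Bigr\}.
    \label{eq:w}
\end{equation}
Minimizing the quadratic in $c$ gives $w_t=\det V_t/(V_t)_{11}=1/(V_t^{-1})_{22}$. Since $\phi(p)-\phi(p_s)=(0,p_s-p)^\top$, it follows that
\begin{equation}
    \boxed{\ \Gamma_t(p)^2=\frac1{t\,w_t}\sum_{s=1}^t(p-p_s)^2.\ }
    \label{eq:scalar}
\end{equation}

\section{Regret Analysis}
\label{sec:regret}
We begin with the theorem in its explicit form, and then list the four facts from which it follows.

\begin{theorem}[High-probability regret]
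\label{thm:main}
Let Assumptions~\ref{ass:noise} and~\ref{ass:envelope} hold. With probability at least $1-\delta$, OCSAA satisfies, for all $T\ge1$ simultaneously,
\begin{equation}
    R_T\le B_Q+2L_0\overline I_\Sigma\sqrt{2T\alpha_T}+4\Lambda(1+\log T)+2L_0n\overline\beta_T\,h_T(\kappa),
    \label{eq:main}
\end{equation}
where $\kappa:=\Delta_p^2/\lambda$ and
\begin{align*}
    \alpha_T&:=\log(4T^{m+3}/\delta),
    &\overline\beta_T&:=\sigma\sqrt{2\log\Bigl(\frac{2n}{\delta}\Bigl(1+\frac{T(1+\overline p^2)}{2\lambda}\Bigr)\Bigr)}+\sqrt\lambda S,\\
    \Lambda&:=B_Q+(\overline I_\Sigma+L_0B_b)\Delta_p,
    &h_T(y)&:=\sqrt{2T(1+y)\log(1+yT/2)}.
\end{align*}
In particular, $R_T=\widetilde O(\sqrt T)$ when the problem constants are fixed.
\end{theorem}

\paragraph{Comparison with the original constants.}
The explicit bound in Theorem~1 of~\cite{xu2025} is
\[
    2B_Q+4B_Q\sqrt{2TA_T}+4(m+1)L_{\rm dec}(1+\log T)
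    +2L_0n\overline\beta_T\Bigl[h_T\Bigl(\frac{1+\overline p^2}{\lambda}\Bigr)+2\sqrt{2T}\Bigr].
\]
Here $A_T=\log\bigl(2\pi^2T^2(T+1)^{m+1}/(3\delta)\bigr)\ge\alpha_T$. The constant $L_{\rm dec}$ is the largest of the $m+1$ numbers $(\gamma_i+L_0)\overline I_i$ and $(\overline I_\Sigma+L_0B_b)\Delta_p$, whose sum is $\Lambda$. Also $L_0\overline I_\Sigma\le B_Q$, $\Delta_p\le\overline p$, and $h_T$ is increasing. Hence each term of \eqref{eq:main} is at most its counterpart.

\paragraph{Proof overview.}
The regret of an optimistic round is at most twice the sum of a sampling error and the bonus. Lemmas~\ref{lem:lp} and~\ref{lem:saa} bound the sampling error. Lemmas~\ref{lem:lp} and~\ref{lem:slope} show that the bonus covers the error from the estimated slopes. Lemma~\ref{lem:dispersion} charges the bonuses to the growth of price dispersion.

\begin{lemma}[LP regularity]
\label{lem:lp}
For actions in $\cX$ and arbitrary demands, $-L_0\overline I_\Sigma\le G\le0$ and
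\[
    |G(\vI,p,\vD)-G(\vI',p',\vD')|
    \le L_0\|\vI-\vI'\|_1+\overline I_\Sigma|p-p'|+L_0\|\vD-\vD'\|_1 .
\]
\end{lemma}
\emph{Sketch.} Duality writes $-G$ as a minimum, over a fixed cube, of functions with these Lipschitz constants.

\begin{lemma}[Sampling error]
\label{lem:saa}
With probability at least $1-\delta/2$, for all $t\ge1$ and $x\in\cX$,
\[
    |\widetilde Q_t(x)-Q(x)|\le\varepsilon_t:=L_0\overline I_\Sigma\sqrt{\frac{\alpha_{t+1}}{2t}}+\frac{2\Lambda}{t}.
\]
\end{lemma}
\emph{Sketch.} Apply Hoeffding's inequality at one action in each of at most $t^{m+1}$ cells.

\begin{lemma}[Slope error]
\label{lem:slope}
With probability at least $1-\delta/2$, for all $t\ge1$ and all $j$,
\[
    |\widehat b_{t,j}-b_j^\star|\le\beta_t/\sqrt{w_t}.
\]
\end{lemma}
\emph{Sketch.} Exponentiate the gap in ridge objective between $\theta_j^\star$ and $\theta$, and integrate over $\theta$. The result is a supermartingale whose closed form contains the estimation error.

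\begin{lemma}[Sum of radii]
\label{lem:dispersion}
Every sequence of prices in $\cP$ satisfies
\[
    \sum_{t=1}^{T-1}\Gamma_t(p_{t+1})\le h_T(\kappa).
\]
\end{lemma}
\emph{Sketch.} Round $t+1$ multiplies the potential $1+\kappa t+\kappa P_t/\lambda$ by at least $1+\Gamma_t(p_{t+1})^2$. At time $T$ the potential is at most $(1+\kappa T/2)^2$.

\medskip
Appendix~\ref{app:main} combines the lemmas. The same argument tolerates inexact minimization, as does the proof in~\cite{xu2025}.

\begin{corollary}[Approximate optimization]
\label{cor:approx}
If $x_{t+1}$ solves \eqref{eq:rule} up to an additive error $\xi_t$, then \eqref{eq:main} holds with $\sum_{t<T}\xi_t$ added to its right side.
\end{corollary}

\paragraph{Dependence on $m$ and $n$.}
Two noise vectors are at most $2n\sigma$ apart in $\ell_1$. By Lemma~\ref{lem:lp}, the loss of a fixed action therefore lies in an interval of length $2L_0n\sigma$. We may thus replace the factor $L_0\overline I_\Sigma$ by $L_0\min\{\overline I_\Sigma,2n\sigma\}$ in the square-root term of $\varepsilon_t$ and in the second term of \eqref{eq:main}. With bounded per-coordinate constants, this gives $R_T=\widetilde O((\min\{m,n\}\sqrt m+n)\sqrt T)$. The scaling in~\cite{xu2025} is $\widetilde O((m\sqrt m+n)\sqrt T)$.

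\paragraph{Minimax optimality in $T$.}
The lower bound of~\cite{xu2025} perturbs a zero-slope problem, and it leaves open whether slopes bounded away from zero allow a faster rate. The following version needs no perturbation. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[Lower bound with a fixed slope]
\label{thm:lower}
Let $m,n,T\ge1$ and $K:=\min\{m,n\}$. There are $2^K$ instances with common costs and envelopes, $\cI=[0,1]^m$, $\cP=[0,1]$, non-negative demand, and all slopes equal to $1/2$, such that every non-anticipatory policy has $\E R_T\ge K\sqrt T/64$ on at least one of them.
\end{theorem}
\emph{Proof idea.} For demand $1+(Z-p)/2$ with $Z\in\{0,1\}$, price one is optimal at every inventory level. What remains is a newsvendor problem, whose solution depends on the sign of $\E Z-1/2$.

\section{Discussion and Conclusion}
\label{sec:discussion}
The scalar form \eqref{eq:scalar} relies on there being a single price. With several prices or with covariates, a matrix potential would be the natural replacement. The noise model can be relaxed at no cost. The proof of Theorem~\ref{thm:main} uses bounded noise only through its moment generating function, so $\sigma$-sub-Gaussian coordinates suffice. We do not settle the optimal dependence on $m$ and $n$.

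In summary, the regret of OCSAA consists of an ordinary sampling error and an exploration cost. The exploration cost is paid for by the dispersion of the posted prices, which grows at most quadratically.

\appendix
\section{Proof Details}
\label{app:proofs}
Besides LP duality, the upper bound uses the following classical facts.
\begin{itemize}
    \item \emph{Hoeffding's lemma and inequality}~\cite{hoeffding1963}. If $\E N=0$ and $|N|\le\sigma$, then $\E e^{yN}\le e^{y^2\sigma^2/2}$ for all real $y$. An average of $t$ i.i.d.\ variables in an interval of length $B$ differs from its mean by more than $B\sqrt{\alpha/(2t)}$ with probability at most $2e^{-\alpha}$.
    \item \emph{Ville's inequality}~\cite{ville1939}. A non-negative supermartingale started at a constant $M_0>0$ ever exceeds $M_0/\rho$ with probability at most $\rho$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:lp}}
By duality, $-G$ is the minimum of $\langle u,\vI\rangle+\langle v,\vD^+\rangle$ over $u,v\ge0$ with $u_i+v_j\ge p-C_{ij}$. Capping each $v_j$ at $L_0$ preserves feasibility and does not raise the objective. Taking the smallest feasible $u$ for each $v$ gives
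\[
    -G(\vI,p,\vD)=\min_{v\in[0,L_0]^n}\Bigl\{\langle v,\vD^+\rangle+\sum_iI_i\max_j\,(p-C_{ij}-v_j)^+\Bigr\}.
\]
The expression in braces is non-negative, and it is at most $L_0\overline I_\Sigma$ at $v=0$. Each inner maximum lies in $[0,L_0]$ and is $1$-Lipschitz in $p$. So the expression obeys the stated Lipschitz bound for every $v$, and hence so does its minimum. \qed

\subsection{Proof of Lemma~\ref{lem:saa}}
Fix $t$. Cut each side of $\prod_i[0,\overline I_i]\times\cP$ into $t$ equal parts, and fix one point of $\cX$ in every cell that meets $\cX$. By Lemma~\ref{lem:lp} and $\|\vb^\star\|_1\le B_b$, the function $x\mapsto\ell(x,\va^\star-\vb^\star p+\vN)$ varies by at most $\Lambda/t$ within a cell, for every $\vN$. Thus $\widetilde Q_t-Q$ varies by at most $2\Lambda/t$ within a cell.

At each fixed point, $\widetilde Q_t$ is an average of $t$ i.i.d.\ variables with mean $Q$, lying in an interval of length $L_0\overline I_\Sigma$. By Hoeffding's inequality and a union bound, the claim fails at time $t$ with probability at most $2t^{m+1}e^{-\alpha_{t+1}}\le\delta/(2(t+1)^2)$. These probabilities sum to less than $\delta/2$. \qed

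\subsection{Proof of Lemma~\ref{lem:slope}}
Fix a class $j$ and drop it from the notation. The ridge objective is a quadratic with minimizer $\widehat\theta_t$:
\[
    J_t(\theta):=\lambda\|\theta\|_2^2+\sum_{s=1}^t\bigl(Y_s-\phi(p_s)^\top\theta\bigr)^2
    =J_t(\widehat\theta_t)+\|\theta-\widehat\theta_t\|_{V_t}^2 .
\]
For $\sigma>0$, a Gaussian integral therefore gives
\[
    M_t:=\frac1{2\pi\sigma^2}\int_{\R^2}\exp\Bigl(\frac{J_t(\theta^\star)-J_t(\theta)}{2\sigma^2}\Bigr)d\theta
    =\frac1{\sqrt{\det V_t}}\exp\Bigl(\frac{\|\widehat\theta_t-\theta^\star\|_{V_t}^2}{2\sigma^2}\Bigr).
\]
Round $t$ multiplies the integrand by $\exp\bigl((2zN_t-z^2)/(2\sigma^2)\bigr)$, where $z=\phi(p_t)^\top(\theta-\theta^\star)$ is $\cF_{t-1}$-measurable. This factor has conditional mean at most one by Hoeffding's lemma. By Tonelli's theorem $M_t$ is a supermartingale, and $M_0\le\lambda^{-1}e^{\lambda S^2/(2\sigma^2)}$ because $\widehat\theta_0=0$. Ville's inequality shows that, with probability at least $1-\delta/(2n)$, for all $t$,
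\[
    \|\widehat\theta_t-\theta^\star\|_{V_t}^2
    \le\lambda S^2+2\sigma^2\log\frac{2n\sqrt{\det V_t}}{\delta\lambda}\le\beta_t^2 .
\]
For $\sigma=0$ this holds as well, since the left side is at most $J_t(\theta^\star)\le\lambda S^2$.

By \eqref{eq:w} and scaling, $\|y\|_{V_t}^2\ge w_ty_2^2$ for all $y\in\R^2$. So the second coordinate of $\widehat\theta_t$ is within $\beta_t/\sqrt{w_t}$ of $b^\star$. Projection onto an interval containing $b^\star$ preserves this. A union bound over the $n$ classes finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:dispersion}}
The variance identity reads
\[
    P_t=\sum_{r<s\le t}(p_r-p_s)^2=t\min_{c\in\R}\sum_{s=1}^t(c-p_s)^2 .
\]
Comparing with \eqref{eq:w} gives $tw_t\ge\lambda t+P_t$. Taking $c$ to be the midpoint of $\cP$ gives $P_t\le t^2\Delta_p^2/4$. Write $g_t:=\Gamma_t(p_{t+1})^2$. By \eqref{eq:scalar},
\[
    g_t(\lambda t+P_t)\le\sum_{s=1}^t(p_{t+1}-p_s)^2=P_{t+1}-P_t\le t\Delta_p^2 .
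\]
In particular $g_t\le\kappa$. The potential $\Phi_t:=1+\frac\kappa\lambda(\lambda t+P_t)$ therefore satisfies
\[
    g_t\Phi_t\le\kappa+\frac\kappa\lambda(P_{t+1}-P_t)=\Phi_{t+1}-\Phi_t .
\]
Telescoping, and using $\Phi_1\ge1$, we obtain
\[
    \prod_{t<T}(1+g_t)\le\Phi_T\le1+\kappa T+\frac{\kappa^2T^2}4=\Bigl(1+\frac{\kappa T}2\Bigr)^2 .
\]
Since $\log(1+g)\ge g/(1+\kappa)$ on $[0,\kappa]$, this gives $\sum_{t<T}g_t\le2(1+\kappa)\log(1+\kappa T/2)$. By Cauchy--Schwarz, $\sum_{t<T}\sqrt{g_t}\le h_T(\kappa)$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:approx}}
\label{app:main}
With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:saa} and~\ref{lem:slope} both hold. The $s$th demand arguments of $\widehat Q_t$ and $\widetilde Q_t$ differ by $(\widehat\vb_t-\vb^\star)(p_s-p)$. Hence Lemmas~\ref{lem:lp} and~\ref{lem:slope} give, for all $t\ge1$ and $x\in\cX$,
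\[
    |\widehat Q_t(x)-\widetilde Q_t(x)|
    \le\frac{L_0n\beta_t}{\sqrt{w_t}}\cdot\frac1t\sum_{s=1}^t|p_s-p|\le r_t(p),
\]
where the last step is Cauchy--Schwarz together with \eqref{eq:scalar}. Thus $|\widehat Q_t(x)-Q(x)|\le r_t(p)+\varepsilon_t$, and the rule \eqref{eq:rule} yields
\begin{equation}
    Q(x_{t+1})-2r_t(p_{t+1})-\varepsilon_t
    \le\widehat Q_t(x_{t+1})-r_t(p_{t+1})
    \le\widehat Q_t(x^\star)-r_t(p^\star)
    \le Q(x^\star)+\varepsilon_t .
    \label{eq:step}
\end{equation}
By Lemma~\ref{lem:lp}, $Q$ takes values in an interval of length $B_Q$, which bounds the regret of round one. Summing \eqref{eq:step} gives
\[
    R_T\le B_Q+2\sum_{t<T}\varepsilon_t+2L_0n\sum_{t<T}\beta_t\Gamma_t(p_{t+1}).
\]
Since $\sum_{t<T}t^{-1/2}\le2\sqrt T$ and $\sum_{t<T}t^{-1}\le1+\log T$, the first sum is at most $L_0\overline I_\Sigma\sqrt{2T\alpha_T}+2\Lambda(1+\log T)$. For $t\le T$ we have $\sqrt{\det V_t}\le\frac12\tr V_t\le\lambda+T(1+\overline p^2)/2$, so $\beta_t\le\overline\beta_T$. By Lemma~\ref{lem:dispersion}, the second sum is at most $\overline\beta_Th_T(\kappa)$. This proves \eqref{eq:main}.

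For the corollary, the middle inequality of \eqref{eq:step} holds up to $\xi_t$, and nothing else changes. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Set every $\gamma_i=1/2$. Let $C_{jj}=0$ for $j\le K$, and give all other arcs cost $2$, so that they carry no flow. Put $\eta:=1/(8\sqrt T)$. In instance $\omega\in\{\pm1\}^K$, class $j$ has demand $1+(Z_{t,j}-p)/2$. The $Z_{t,j}$ are independent Bernoulli variables with mean $1/2+\omega_j\eta$ for $j\le K$, and they are zero for $j>K$. Demand is positive, and the assumptions hold with $\sigma=1/2$, $S=2$, and $\overline b_j=1$.

The revenue of pair $j$ is $\min\{pI_j,\ p+p(Z_{t,j}-p)/2\}$, and both entries are non-decreasing in $p\in[0,1]$. Hence
\[
    Q(\vI,p)\ge Q(\vI,1)
    =-\sum_{j\le K}\Bigl[\tfrac12\min\{I_j,\tfrac12\}+\omega_j\eta\,(I_j-\tfrac12)^+\Bigr]+\tfrac12\sum_{i>K}I_i .
\]
Compare with the action that posts price one and stocks $1$ where $\omega_j=1$, $1/2$ where $\omega_j=-1$, and nothing at the other nodes. With $U_{t,j}:=(2I_{t,j}-1)^+\in[0,1]$, the regret of round $t$ is at least
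\[
    \frac\eta2\Bigl[\sum_{j:\,\omega_j=1}(1-U_{t,j})+\sum_{j:\,\omega_j=-1}U_{t,j}\Bigr].
\]

For a fixed policy, $U_{t,j}$ is the same function of the $Z$ variables and the policy's own randomness in every instance. Take two instances, labeled $\pm$, that differ only in $\omega_j$. The KL divergence between their laws over $T$ rounds is $2T\eta\log\frac{1+2\eta}{1-2\eta}\le16T\eta^2=1/4$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, then gives
\[
    \E_+[1-U_{t,j}]+\E_-[U_{t,j}]\ge1-\mathrm{TV}\ge\tfrac12 .
\]
Averaged over $\omega$, each of the $KT$ pairs $(t,j)$ therefore contributes at least $\eta/8$ to the expected regret. The total is $K\sqrt T/64$, and some instance attains at least the average. \qed

\end{document}
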